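\documentclass[a4paper]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\numberwithin{equation}{subsection}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem{Corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[equation]{Definition}
\newtheorem{Notation}[equation]{Notation}
\newtheorem{Example}[equation]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fun}{\mathsf{Fun}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\plmap}{\mathsf{PL}}
\newcommand{\op}{\mathsf{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
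\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Overtones in equivariant neural networks and crystallographic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gibson, Tubbenhauer and Williamson showed that equivariant neural networks carry a filtration by ``frequency'' which is controlled by normal subgroups. We ask how much finer this filtration can be made if a small error is allowed. Apply a nonlinear piecewise linear activation to a random signal in a $d$-dimensional subrepresentation of a permutation representation, and keep the best $m$ dimensions of the result. We prove that the mean square error is at least a constant times $(d/m)^3$, for every finite transitive group, unless the signal is already close to a small step of the exact filtration. For primitive groups, where the exact filtration is trivial, we determine the optimal exponent. It is $3/D$, where $D$ is the least dimension of a crystallographic group covering the action. If there is no such group, then the decay is slower than every power. For ReLU we also find the optimal leading constant over all primitive groups, and it is attained by classical Fourier series.
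\end{abstract}

\subjclass[2020]{Primary: 20C05; Secondary: 20B15, 11B30, 68T07.}
\keywords{Equivariant neural networks, piecewise linear maps, primitive groups, approximate groups.}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A hidden layer of an equivariant neural network is a space $\fun(X,\R)$ of functions on a finite $G$-set. Its simple summands play the role of frequencies. The linear maps of the network keep nonisomorphic summands apart, and the activation function mixes them.

Gibson, Tubbenhauer and Williamson \cite{GTW} found that this mixing has a direction. A nonzero equivariant piecewise linear map $L\to K$ between simple representations exists if and only if $\ker L\subset\ker K$. The normal subgroups of $G$ therefore filter the network, and they compare this filtration with the way a note produces overtones.

The filtration can be very coarse. For a simple group it only separates the constants from everything else. However, it records which overtones can occur and ignores their size. If most overtones are tiny, then there is a finer filtration which the activation respects up to a small error. This paper determines how much can be gained in this way.

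\subsection{What we prove}

Start with the cyclic group $\Z/p\Z$ for a large prime $p$. Here ReLU connects every nontrivial simple representation to every other one \cite[Section 3]{GTW}. Nevertheless, the expansion
\begin{equation}\label{Eq:Guitar}
\relu(\cos x)=\frac1\pi+\frac{\cos x}{2}+\frac2\pi\sum_{j\geq1}\frac{(-1)^{j+1}}{4j^2-1}\cos(2jx)
\end{equation}
shows that few of these connections matter. The two-dimensional space spanned by $\cos$ and $\sin$ is sent into an $m$-dimensional space, up to a relative mean square error of about $2/(3\pi^2m^3)$, whenever $1\ll m\ll p$.

One may hope that other groups have equally good notions of a frequency band, or better ones. To make this precise, let $U\subset\fun(X,\R)$ be any subrepresentation, of dimension $d$. Apply the activation to a Gaussian signal in $U$ of unit energy, and let $\tau(U,m)$ be the mean square error of the best approximation by a fixed $m$-dimensional subspace. We want lower bounds on $\tau(U,m)$ in terms of the ratio $m/d$, with constants independent of $U$ and of the size of $X$.

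The main case is that of a primitive action, since these are the transitive actions whose exact filtration is trivial. For $2\leq d\leq m\leq|X|/2$ the answer is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
group & $X$ & fastest possible decay of $\tau(U,m)$\\
\midrule
cyclic or dihedral & $\Z/p\Z$ & $(d/m)^{3}$\\
translations and quarter turns & $(\Z/p\Z)^2$, $p\equiv3\bmod4$ & $(d/m)^{3/2}$\\
$x\mapsto ax+b$ with $a^k=1$ & $\Z/p\Z$, $k\mid p-1$ & $(d/m)^{3/\varphi(k)}$\\
crystallographic rank $D$ & a quotient of $\Z^D$ & $(d/m)^{3/D}$\\
not of affine type & any & slower than every power\\
\bottomrule
\end{tabular}
\end{center}
The last two rows cover all primitive groups. Thus polynomial decay of overtones, as in \eqref{Eq:Guitar}, forces $X$ to be a periodic grid and $G$ to be a quotient of a crystallographic group.

\subsection{Main contributions}

We prove the following.
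\begin{enumerate}[label=(\roman*)]
\item For every transitive action and every nonlinear piecewise linear activation, $\tau(U,m)\geq c(\eta d/m)^3$. Here $\eta$ is the distance from $U$ to the steps of the exact filtration of dimension at most $4m$. See Theorem~\ref{T:All}.

\item For every primitive action the optimal exponent is determined by its crystallographic rank. This is our main result. See Theorem~\ref{T:Main}.

\item For ReLU and every $d\geq2$ we find the smallest asymptotic value of $\tau(U,m)$ among all primitive actions. It is attained by frequencies in arithmetic progression on $\Z/p\Z$. As a function of $m/d$ alone, the example \eqref{Eq:Guitar} is extremal. See Theorem~\ref{T:Sharp}.
\end{enumerate}

\subsection{Related work}

The starting point is \cite{GTW}. Its existence theorem was extended to compact groups by Aiello \cite{Ai}. The closest sequel is the work of Shayestehfar \cite{Sh}, who grades equivariant layers by Hermite degree, expresses the norm of each degree through an entrywise power of a Gram matrix, and decides which degrees vanish. We use the same expansion, which for ordinary networks goes back to \cite{CS,DFS}. Our question is how many dimensions all the degrees occupy together.

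On a fixed Euclidean domain or sphere, the dependence of the exponent on the dimension is known. See Bach \cite{Ba} for the spectrum of ReLU on spheres, and Siegel and Xu \cite{SX} for Kolmogorov widths. So the upper bound in Theorem~\ref{T:Main} is the expected one. In the lower bound no geometry is given and $d$ is unbounded, and the lattice has to be produced from the decay. The practical effect of overtones is known as aliasing, see for example \cite{Ka}.

The lattice comes from the structure theorem for approximate groups of Breuillard, Green and Tao \cite{BGT}. That theorem has been applied to vertex-transitive graphs in \cite{BFT,TT}, and Proposition~\ref{P:Growth} is a statement of the same kind. We prove it directly because we need the action of the point stabilizer on the lattice. Its proof also uses the rectification method of Green and Ruzsa \cite{GR}, and the idea of bounding sumsets by triangulating, as in Matolcsi and Ruzsa \cite{MR}. For abelian groups, the reduction to ball sizes in Lemma~\ref{L:Balls} parallels Hal\'asz's method in Littlewood--Offord theory \cite{Ha}. The optimal constant uses a rearrangement inequality of Pollard and Lev \cite{Po,Le}. We are not aware of earlier versions of Theorems~\ref{T:All}, \ref{T:Main} and \ref{T:Sharp}.

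\section{Overtones and the growth of permutation groups}

We first define the error $\tau$ and bound it in terms of the sizes of balls in $X$. The rest of the section estimates these sizes.

\subsection{Bands and their overtones}

\begin{Notation}
Throughout, $G$ is a finite group acting transitively on a set $X$ of size $N$. We give $X$ the uniform probability measure $\mu$, and $\fun(X,\R)$ the norm of $L^2(\mu)$. We fix a continuous piecewise linear map $\plmap\colon\R\to\R$ with finitely many pieces which is not affine, and apply it to functions pointwise.

The letters $c$ and $C$ denote positive constants depending only on $\plmap$, and $c_D$ and $C_D$ may also depend on $D$. They may change from line to line.
\end{Notation}

Let $U\subset\fun(X,\R)$ be a subrepresentation of dimension $d\geq1$, with orthonormal basis $u_1,\dots,u_d$. The function $\sum_iu_i^2$ is $G$-invariant and has mean $d$, so it equals $d$. Hence
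\[
v_x=d^{-1/2}\big(u_1(x),\dots,u_d(x)\big)\in\R^d
\]
is a unit vector for every $x\in X$.

\begin{Definition}
A \emph{Gaussian signal} in $U$ is the random function $f(x)=\langle z,v_x\rangle$, where $z$ is a standard Gaussian vector in $\R^d$. It satisfies $\E\|f\|^2=1$. The \emph{overtone tail} of $U$ is
\[
\tau(U,m)=\min_{\dim W\leq m}\E\,\dist\big(\plmap(f),W\big)^2,
\]
where $W$ runs over linear subspaces of $\fun(X,\R)$.
\end{Definition}

We do not require $W$ to be a subrepresentation. So a lower bound on $\tau$ applies to every way of discarding simple summands, for every choice of inclusions and projections.

For a $G$-invariant partition $\mathcal P$ of $X$, write $\fun(\mathcal P,\R)$ for the functions which are constant on its parts. These subrepresentations are stable under $\plmap$, and we call them the \emph{steps of the exact filtration}.

\begin{Example}\label{E:Regular}
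Let $G=H\times H$ act on $X=H$ by left and right multiplication. The subrepresentations are the sums of isotypic components of the regular representation of $H$. The invariant partitions are the partitions into cosets of a normal subgroup $H_0$. The corresponding step is the sum of all simple summands whose kernel contains $H_0$, so we recover the filtration of \cite{GTW}. The action is primitive exactly when $H$ is simple.
\end{Example}

\begin{Remark}
No other nonzero subrepresentation is stable under $\relu$. Indeed, a stable subspace is a vector sublattice, so it has a basis of nonnegative functions with disjoint supports, unique up to order and scaling. The group permutes the normalized basis, and transitivity makes each basis function constant on its support.
\end{Remark}

\subsection{From small balls to long tails}

Define
\[
\rho(x,y)=\langle v_x,v_y\rangle,\qquad
\theta(x,y)=\arccos|\rho(x,y)|,\qquad
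V(r)=\mu\{y\mid\theta(x,y)\leq r\}.
\]
Since $\theta$ is the angle between two lines, it is a pseudometric. It is $G$-invariant, so $V(r)$ does not depend on $x$. Orthonormality of the $u_i$ gives
\begin{equation}\label{Eq:Frame}
\int\rho(x,y)^2\,d\mu(y)=\frac1d,\qquad\text{and hence}\qquad V(r)\leq\frac1{d\cos^2r}\quad\text{for }r<\pi/2.
\end{equation}

Write $\plmap=\sum_{j\geq0}b_jh_j$, where the $h_j$ are the orthonormal Hermite polynomials for the standard Gaussian measure. Mehler's formula states that $\E\,h_i(Z)h_j(Z')=\delta_{ij}t^j$ for jointly Gaussian standard variables $Z,Z'$ with correlation $t$.

\begin{Lemma}\label{L:Hermite}
We have $ck^{-3/2}\leq\sum_{j>k}b_j^2\leq Ck^{-3/2}$ for all integers $k\geq1$.
\end{Lemma}

\begin{proof}
Let $Z,Z'$ have correlation $e^{-s}$, where $0<s\leq1$. Since $\plmap'=\sum_j\sqrt j\,b_jh_{j-1}$, we have
\[
F(s):=\tfrac12\E\big(\plmap'(Z)-\plmap'(Z')\big)^2=\sum_{j\geq1}jb_j^2\big(1-e^{-s(j-1)}\big).
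\]
Write $Z=A+B$ and $Z'=A-B$, with $A,B$ independent Gaussians of variances $(1\pm e^{-s})/2$. A breakpoint $t$ of $\plmap$ lies between $Z$ and $Z'$ when $|A-t|<|B|$. This event has probability of order $\sqrt s$. The same holds if we also require $|B|\leq\delta\sqrt s$ for a small fixed $\delta$, and then $t$ is the only breakpoint between them. As $\plmap'$ is a nonconstant step function, $c\sqrt s\leq F(s)\leq C\sqrt s$.

Put $w(k)=\sum_{j>k}jb_j^2$. Taking $s=1/k$ gives $w(k)\leq Ck^{-1/2}$. In turn,
\[
F(s)\leq s\sum_{i=1}^{k-1}w(i)+w(k)\leq Cs\sqrt k+w(k),
\]
and taking $s$ to be a small constant times $1/k$ gives $w(k)\geq ck^{-1/2}$. The sum in the lemma lies between $\big(w(k)-w(Rk)\big)/(Rk)$ and $w(k)/k$. Take $R$ to be a large constant integer.
\end{proof}

Let $\op_j$ be the operator on $L^2(\mu)$ with kernel $\rho(x,y)^j=\langle v_x^{\otimes j},v_y^{\otimes j}\rangle$. It is positive semidefinite and has trace one. Let $s_j(m)$ be the sum of its $m$ largest eigenvalues. If $P_W$ is the orthogonal projection onto $W$, then Mehler's formula gives
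\begin{equation}\label{Eq:Trace}
\E\,\dist\big(\plmap(f),W\big)^2=\sum_{j\geq0}b_j^2\tr\big((1-P_W)\op_j\big),
\qquad\text{so}\qquad
\tau(U,m)\geq\sum_{j\geq0}b_j^2\big(1-s_j(m)\big).
\end{equation}

\begin{Lemma}\label{L:Balls}
Let $m\geq d$, $A\geq1$ and $D\geq1$. If
\[
V(r)\leq\frac1{2m}+\frac{Ar^D}{d}\qquad\text{for all }0<r\leq\pi/4,
\]
then $\tau(U,m)\geq c_D\big(d/(Am)\big)^{3/D}$.
\end{Lemma}

\begin{proof}
For $k\geq1$ put $I_k=\tr(\op_k^2)=\int\rho(x,y)^{2k}\,d\mu(y)$. This is nonincreasing in $k$, and $s_k(m)^2\leq mI_k$ by Cauchy--Schwarz.

By \eqref{Eq:Frame}, the points with $\theta(x,y)>\pi/4$ contribute at most $2^{1-k}/d$ to $I_k$. The other points contribute
\[
\int_0^{\pi/2}V\big(\min(r,\pi/4)\big)\,\big(-\cos^{2k}r\big)'\,dr
\leq\frac1{2m}+\frac Ad\int_0^{\pi/2}Dr^{D-1}\cos^{2k}r\,dr.
\]
Since $\cos^{2k}r\leq e^{-kr^2}$, we obtain $I_k\leq1/(2m)+C_DAk^{-D/2}/d$, where we may take $C_D\geq1$.

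Choose $k=\lceil(4C_DAm/d)^{2/D}\rceil$. Then $s_j(m)\leq\sqrt3/2$ for all $j\geq k$. Now \eqref{Eq:Trace} and Lemma~\ref{L:Hermite} give $\tau(U,m)\geq ck^{-3/2}$.
\end{proof}

\subsection{A bound for every group}

The distance from $U$ to the small steps of the exact filtration is
\[
\eta(U,n)=\min_{|\mathcal P|\leq n}\Big(\E\,\dist\big(f,\fun(\mathcal P,\R)\big)^2\Big)^{1/2}\in[0,1],
\]
where $\mathcal P$ runs over $G$-invariant partitions. In Example~\ref{E:Regular}, $\eta(U,n)^2$ is the smallest proportion of the dimension of $U$ made up of simple summands on which $H_0$ acts nontrivially, over normal subgroups $H_0$ of index at most $n$.

\begin{Theorem}[\textbf{The cubic barrier}]\label{T:All}
For every transitive action, every subrepresentation $U$ of dimension $d\geq1$ and every $m\geq d$,
\[
\tau(U,m)\geq c\,\Big(\eta(U,4m)\,\frac dm\Big)^3.
\]
\end{Theorem}

\begin{proof}
We may assume that $\eta=\eta(U,4m)$ is positive. By Lemma~\ref{L:Balls} it suffices to show that $V(r)\leq16r/(\eta d)$ whenever $0<r\leq\pi/4$ and $V(r)>1/(2m)$. For $r>\pi/24$ this follows from $V(r)\leq2/d$. So let $r\leq\pi/24$.

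Join two points of $X$ if $\theta(x,y)\leq r$. The connected components form an invariant partition with fewer than $2m$ parts. Let $h$ be their common $\theta$-diameter, and put $h'=\min(h,\pi/4)$.

\emph{Claim.} We have $h'\geq\pi\eta/4$.

\emph{Proof of Claim.} We may assume $h<\pi/4$. In the component of $x$, each $v_y$ makes an angle less than $\pi/4$ with $v_x$ or with $-v_x$. Hence $\rho>0$ is an equivalence relation on the component, with at most two classes. These classes form an invariant partition of $X$ with fewer than $4m$ parts. For $y,y'$ in one part we have $\E(f(y)-f(y'))^2=|v_y-v_{y'}|^2\leq h^2$. Replacing $f$ on each part by its value at one point shows that $\eta\leq h$.\hfill$\square$

Fix $x$. By transitivity there is a path from $x$ to a point at $\theta$-distance $h$. For each integer $j\geq0$ with $3jr\leq h'$, let $x_j$ be the first point of the path with $\theta(x,x_j)\geq3jr$. Then $\theta(x,x_j)<(3j+1)r$. So the balls of radius $r$ around the $x_j$ are disjoint, and they lie in the ball of radius $\pi/3$ around $x$. There are at least $h'/(3r)$ of them, and $V(\pi/3)\leq4/d$ by \eqref{Eq:Frame}. Therefore $V(r)\leq12r/(h'd)\leq16r/(\eta d)$.
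\end{proof}

\subsection{Crystallographic rank}

From now on the action is \emph{primitive}, meaning that $N\geq2$ and there are only the two trivial invariant partitions. We replace $G$ by its image in the symmetric group of $X$, which changes neither the subrepresentations nor $\tau$.

Recall that $G$ is of \emph{affine type} if $X$ can be identified with a vector space $T$ over a prime field $\F_p$ in such a way that $G=T\rtimes M$, with $M\subset\GL(T)$ irreducible. An \emph{$M$-lattice} is a free abelian group of finite rank with an action of $M$.

\begin{Definition}
If $G=T\rtimes M$ is of affine type, then its \emph{crystallographic rank} $\rk(G)$ is the least rank of an $M$-lattice having an $M$-equivariant surjective homomorphism onto $T$. Otherwise we set $\rk(G)=\infty$.
\end{Definition}

If $\rk(G)=D$, then $M$ acts faithfully on the lattice. So $G$ is a quotient of the crystallographic group $\Z^D\rtimes M$, and $X$ is the grid $\Z^D$ with periodic identifications.

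\begin{Example}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Rank one means that $X=\Z/p\Z$ and $G$ is cyclic or dihedral.

\item Periodic $p$-by-$p$ images with translations and quarter turns give a primitive action when $p\equiv3\bmod4$. Its rank is two.

\item Let $\omega\in\F_p^\times$ have order $k$, and let $G=\F_p\rtimes\langle\omega\rangle$. The ring of $k$th cyclotomic integers shows that $\rk(G)\leq\varphi(k)$. Conversely, on a lattice surjecting onto $\F_p$ the characteristic polynomial of the generator is a product of cyclotomic polynomials $\Phi_e$ with $e\mid k$, and it has the root $\omega$ modulo $p$. So $\Phi_k$ is a factor, and $\rk(G)=\varphi(k)$.

\item The action of $S_n$ on $k$-element subsets, for $n\geq5$ and $1\leq k<n/2$, has infinite rank. So does Example~\ref{E:Regular} for every nonabelian simple group $H$.
\end{enumerate}
\end{Example}

\begin{Theorem}[\textbf{Control by crystallographic rank}]\label{T:Main}
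Let $G$ be primitive on $X$, with $N>2$, and let $D\geq1$ be an integer.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\rk(G)\geq D$, then every subrepresentation $U$ of dimension $d\geq2$ satisfies
\[
\tau(U,m)\geq c_D\,(d/m)^{3/D}\qquad\text{for all }d\leq m\leq N/2.
\]
\item If $\rk(G)=D$, then some subrepresentation $U$ of dimension $2\leq d\leq C_D$ satisfies
\[
\tau(U,m)\leq C_D\,(d/m)^{3/D}\qquad\text{for all }m\geq d.
\]
\end{enumerate}
\end{Theorem}

Some restrictions on $d$ and $m$ are needed in (a), since the constants and the whole space are stable under $\plmap$. We prove the theorem in Section~\ref{SS:Proof}. Here is its consequence for filtrations.

\begin{Corollary}\label{C:Chains}
Let $\rk(G)\geq D$ and $0<\varepsilon<c_D$, with $c_D$ as in Theorem~\ref{T:Main}. Let $U_0\subset\dots\subset U_t$ be subrepresentations with dimensions between $2$ and $N/2$. Assume that $\plmap$ sends a Gaussian signal in $U_i$ into $U_{i+1}$ up to mean square error $\varepsilon$, for each $i<t$. Then
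\[
\dim U_{i+1}\geq(c_D/\varepsilon)^{D/3}\dim U_i
\qquad\text{and}\qquad
t\leq\frac{3\log N}{D\log(c_D/\varepsilon)}.
\]
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{T:Main}(a) with $U=U_i$ and $m=\dim U_{i+1}$, and multiply over $i$.
\end{proof}

For groups which are not of affine type this holds for every $D$. Uniformly over these groups, the dimension must grow at each step by more than any fixed power of $1/\varepsilon$, as $\varepsilon\to0$.

\subsection{Growth in primitive graphs}

The lower bound rests on the following statement.

\begin{Proposition}\label{P:Growth}
Let $G$ be primitive on $X$ with $\rk(G)\geq D$. Take a $G$-invariant simple graph on $X$ with at least one edge, and let $\beta(n)$ be the number of vertices in a ball of radius $n\geq1$. If $\beta(n)<N$, then
\[
\beta(n)\geq c_D\,n^D\beta(1).
\]
\end{Proposition}

The factor $\beta(1)$ matters, because our graphs have unbounded degree. We need three ingredients. A finite subset $A=A^{-1}$ of a group, containing $1$, is a \emph{$\kappa$-approximate group} if $A^2\subset FA$ for some symmetric $F\subset A^3$ with $|F|\leq\kappa$.

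\begin{Theorem}[{\cite[Theorem 1.6]{BGT}}]\label{T:BGT}
For every $\kappa$ there is an integer $C_0$ such that the following holds. For every $\kappa$-approximate group $A\subset G$ there are subgroups $H\triangleleft G_0\subset G$ such that $H\subset A^4$, the quotient $G_0/H$ is nilpotent, and $A$ is covered by $C_0$ left cosets of $G_0$.
\end{Theorem}

For a subset $B$ of an abelian group, $tB$ denotes the set of sums of $t$ elements of $B$. The next lemma is a form of rectification, compare \cite{GR}.

\begin{Lemma}\label{L:Character}
Let $\kappa\geq1$ be an integer and put $L=14(14\kappa)^{2\kappa}$. Let $B=-B$ be a generating subset of a finite abelian group $T$, containing $0$. Assume that $LB\neq T$, and that $2B\subset F+B$ for some $F\subset2B$ with $|F|\leq\kappa$. Then some nontrivial character $\xi$ of $T$ satisfies $|\xi(b)-1|<1$ for all $b\in B$.
\end{Lemma}

\begin{proof}
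Let $\gamma>L$ be least with $\gamma B=T$, and put $q=\lfloor(\gamma-1)/6\rfloor\geq\gamma/7$. By pigeonhole there is $q\leq t<2q$ with $|(t+1)B\setminus tB|\leq|T|/q$. Put $E=tB$ and $\alpha=|E|/|T|$.

We first bound $\alpha$ from below. Put $s=\lceil q/(2\kappa)\rceil$, and let $P$ be the set of sums $\sum_{a\in F}n_aa$ with $0\leq n_a<s$. Since $2\kappa(s-1)<q$, we have $P+B\subset qB\subset E$. By induction, $T=\gamma B\subset(\gamma-1)F+B$. Divide the coefficients of an element of $(\gamma-1)F$ by $s$ with remainder. As $\gamma/s\leq14\kappa$, this covers $T$ by $(14\kappa)^\kappa$ translates of $P+B$. Hence $\alpha\geq(14\kappa)^{-\kappa}$.

Let $\widehat{1_E}$ be the Fourier transform with respect to the uniform probability measure. Since $3t<\gamma$, there is $y\notin3E$, and then $\sum_\xi\widehat{1_E}(\xi)^3\xi(y)=0$. The trivial character contributes $\alpha^3$, and $\sum_\xi|\widehat{1_E}(\xi)|^2=\alpha$. So some nontrivial $\xi$ has $|\widehat{1_E}(\xi)|\geq\alpha^2$. For $b\in B$ we get
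\[
|\xi(b)-1|\,\alpha^2\leq\frac{|E\,\triangle\,(E+b)|}{|T|}=\frac{2|(E+b)\setminus E|}{|T|}\leq\frac2q.
\]
Finally, $q>L/7\geq2/\alpha^2$.
\end{proof}

\begin{Lemma}\label{L:Sumset}
If a finite set $Y\subset\R^e$ affinely spans $\R^e$, and $\ell>e\geq1$, then $|\ell Y|\geq\binom{\ell-1}{e}|Y|/(e+1)$.
\end{Lemma}

\begin{proof}
Triangulate the convex hull of $Y$ with vertex set $Y$. There are at least $|Y|/(e+1)$ simplices of dimension $e$. For each of them, the sums of $\ell$ vertices in which every vertex occurs give $\binom{\ell-1}{e}$ distinct points in the interior of its dilate by $\ell$. These interiors are disjoint.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:Growth}]
Put $\kappa=5^D$. Let $C_0$ be the constant of Theorem~\ref{T:BGT} for $2\kappa$, and let $L$ be that of Lemma~\ref{L:Character} for $\kappa$. We may assume $n\geq L$, since $\beta(n)\geq\beta(1)$.

Let $I$ be largest with $5^I\leq n/L$. Call an integer $0\leq i<I$ \emph{slow} if $\beta(5^{i+1})\leq\kappa\beta(5^i)$. If no integer is slow, then $\beta(n)\geq5^{ID}\beta(1)$ and we are done. Otherwise let $i$ be the largest slow integer and put $\ell=5^i$. Then
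\begin{equation}\label{Eq:Slow}
\beta(5\ell)\leq\kappa\beta(\ell),\qquad 5L\ell\leq n,\qquad
\beta(n)\geq5^{D(I-i-1)}\beta(\ell)\geq\Big(\frac{n}{25L\ell}\Big)^D\beta(\ell).
\end{equation}
It remains to prove $\beta(\ell)\geq c_D\ell^D\beta(1)$. For this we may assume $\ell>2\cdot C_0!$.

\emph{Claim 1.} The group $G=T\rtimes M$ is of affine type, and $|M|\leq C_0!$.

\emph{Proof of Claim 1.} Fix $x\in X$, and let $S$ be the set of $g\in G$ such that $gx$ is equal or adjacent to $x$. Then $S=S^{-1}$, and for $t\geq1$ the set $S^t$ consists of the $g$ which move $x$ by graph distance at most $t$. In particular $|S^t|=|G_x|\beta(t)$. The graph is connected by primitivity, so $S$ generates $G$.

We use Ruzsa's covering argument. Take a maximal $F\subset S^{4\ell}$ such that the sets $aS^\ell$, for $a\in F$, are disjoint. Then $|F|\leq\kappa$ by \eqref{Eq:Slow}, and $S^{4\ell}\subset FS^{2\ell}$ by maximality. So $A=S^{2\ell}$ is a $2\kappa$-approximate group. Let $H\triangleleft G_0$ be given by Theorem~\ref{T:BGT}.

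The number of left cosets of $G_0$ met by $S^t$ increases strictly with $t$ until all of them are met. As $2\ell>C_0$, this forces $[G:G_0]\leq C_0$. Hence the normal core $T$ of $G_0$ has index at most $C_0!$. It is nontrivial, because $|G|\geq N>n>C_0!$.

Since $G_0/H$ is nilpotent, some term of the lower central series of $T$ lies in $H\subset S^{8\ell}$. This term is normal in $G$. It is intransitive, because $\beta(8\ell)\leq\beta(n)<N$. By primitivity it is trivial, so $T$ is nilpotent.

The center of $T$ is now a nontrivial abelian normal subgroup of $G$. It is therefore transitive, hence regular and equal to its own centralizer in $G$. Thus $T$ equals its center, and $G=T\rtimes M$ with $M=G_x$. By primitivity $T$ has no nontrivial proper $M$-stable subgroup, so it is an irreducible module over some $\F_p$.\hfill$\square$

Identify $X$ with $T$, and let $\Sigma$ be the ball of radius one around $0$. It is symmetric and $M$-stable, it generates $T$, and $\beta(t)=|t\Sigma|$.

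\emph{Claim 2.} There are an integer $e$ with $D\leq e\leq|M|$ and a finite set $Y$ affinely spanning $\R^e$ such that $|Y|=|\Sigma|$ and $|\ell Y|=|\ell\Sigma|$.

\emph{Proof of Claim 2.} Put $B=2\ell\Sigma$. The covering argument, now in $T$, gives $2B\subset F'+B$ with $F'\subset2B$ and $|F'|\leq\kappa$. Also $LB\neq T$ by \eqref{Eq:Slow}. Let $\xi$ be given by Lemma~\ref{L:Character}, and write $\xi=\exp(2\pi\sqrt{-1}\,\lambda)$ for a homomorphism $\lambda\colon T\to\frac1p\Z/\Z$. Define
\[
\iota\colon T\to(\tfrac1p\Z/\Z)^M,\qquad\iota(b)=\big(\lambda(g^{-1}b)\big)_{g\in M}.
\]
This homomorphism is equivariant, with $M$ permuting the coordinates. Its kernel is a proper $M$-stable subgroup, so $\iota$ is injective.

The set $B$ is $M$-stable. So for $b\in B$ the element $\iota(b)$ has a unique lift $\phi(b)\in(\frac1p\Z)^M$ with all coordinates in $(-\frac16,\frac16)$. The map $\phi$ is injective and equivariant. If $b$, $b'$ and $b+b'$ lie in $B$, then the coordinates of $\phi(b)+\phi(b')-\phi(b+b')$ are integers of absolute value less than $\frac12$, so they vanish.

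Put $Y=\phi(\Sigma)$, and note that $0\in Y$. All partial sums of $\ell$ elements of $\Sigma$ lie in $B$. Hence $\ell Y=\phi(\ell\Sigma)$, which gives both cardinalities. The subgroup generated by $Y$ is an $M$-lattice inside $(\frac1p\Z)^M$, and its rank $e\leq|M|$ is the dimension of the real span of $Y$. Reduction modulo $\Z^M$ maps it equivariantly onto $\iota(T)\cong T$. Therefore $e\geq\rk(G)\geq D$.\hfill$\square$

Since $\ell-1\geq C_0!\geq e\geq D$, Lemma~\ref{L:Sumset} gives
\[
\beta(\ell)\geq\binom{\ell-1}{e}\frac{\beta(1)}{e+1}\geq\Big(\frac{\ell-1}{e}\Big)^D\frac{\beta(1)}{e+1}\geq c_D\ell^D\beta(1).\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}\label{SS:Proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}(a)]
As $1/N\leq1/(2m)$, Lemma~\ref{L:Balls} reduces us to showing that $V(r)\leq C_Dr^D/d$ whenever $0<r\leq\pi/4$ and $V(r)>1/N$. For $r>\pi/5$ this follows from $V(r)\leq2/d$.

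Let $r\leq\pi/5$, and join distinct points $x,y$ if $\theta(x,y)\leq r$. This graph is $G$-invariant and has $\beta(1)=NV(r)>1$. Put $n=\lfloor\pi/(5r)\rfloor\geq\pi/(10r)$. The triangle inequality, \eqref{Eq:Frame} and $d\geq2$ give
\[
\beta(n)\leq NV(\pi/5)<2N/d\leq N.
\]
So Proposition~\ref{P:Growth} applies, and $c_Dn^DV(r)\leq2/d$.
\end{proof}

For the upper bound we use random walks. Let $X=T$ be an abelian group, let $\Omega$ be a set of $d$ characters closed under inversion, and let $U$ be the space of real functions in their complex span. Then $\rho(x,y)=\frac1d\sum_{\chi\in\Omega}\chi(x-y)$. If $\chi_1,\chi_2,\dots$ are independent and uniform in $\Omega$, then for every character $\chi$
\begin{equation}\label{Eq:Walk}
\op_j\chi=\Prob[\chi_1\cdots\chi_j=\chi]\,\chi.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:Main}(b)]
Write $T=\Lambda/\Lambda_0$ for $M$-lattices of rank $D$. The character group of $T$ is the quotient $\Lambda_0^*/\Lambda^*$ of the dual lattices. By the Jordan--Zassenhaus theorem, $\GL_D(\Z)$ has finitely many conjugacy classes of finite subgroups. So we can identify $\Lambda_0^*$ with $\Z^D$ in such a way that $M$ acts by matrices with entries bounded by $C_D$.

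Some standard basis vector of $\Z^D$ maps to a nontrivial character. Let $\widetilde\Omega$ be its orbit under $\pm M$, and let $\Omega$ be the image of $\widetilde\Omega$. The associated space $U$ is a subrepresentation of dimension $d=|\Omega|\leq C_D$. If $d=1$, then $T$ has an $M$-invariant character of order two, and irreducibility gives $N=2$. So $d\geq2$.

Let $S_j\in\Z^D$ be a sum of $j$ independent uniform elements of $\widetilde\Omega$. Their images are uniform in $\Omega$. They are bounded and have mean zero, so $\E\|S_j\|_\infty^4\leq C_Dj^2$. For an integer $R\geq1$, let $W$ be the space of real functions in the span of the images of $\{-R,\dots,R\}^D$. By \eqref{Eq:Trace}, \eqref{Eq:Walk} and Markov's inequality,
\[
\E\,\dist\big(\plmap(f),W\big)^2\leq\sum_jb_j^2\,\Prob\big[\|S_j\|_\infty>R\big]\leq C_D\sum_jb_j^2\min(1,j^2/R^4)\leq C_DR^{-3}.
\]
The last step sums Lemma~\ref{L:Hermite} over dyadic ranges of $j$. For $m\geq3^D$, take the largest $R$ with $(2R+1)^D\leq m$. For smaller $m$, use $\tau(U,m)\leq\sum_jb_j^2$. In both cases $\tau(U,m)\leq C_Dm^{-3/D}$.
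\end{proof}

\begin{Remark}
The constant in Theorem~\ref{T:Main}(a) is not explicit, because the one in Theorem~\ref{T:BGT} is not. We also do not determine the exact rate in infinite rank. Polynomials of degree at most $k$ in $u_1,\dots,u_d$ give $\tau\big(U,(d+1)^k\big)\leq Ck^{-3/2}$ for every group. It would be interesting to know whether this logarithmic decay is the truth for groups which are not of affine type.
\end{Remark}

\section{Example: cyclic groups}

In this section $\plmap=\relu$. We compute the overtone tail for the natural bands on $\Z/p\Z$, and show that no primitive action does better.

\subsection{ReLU and sums of frequencies}

The arc-cosine formula \cite{CS} reads
\[
\sum_jb_j^2t^j=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}.
\]
Its second derivative is $(1-t^2)^{-1/2}/(2\pi)$. So $b_j=0$ for odd $j\geq3$, and for $k\geq1$
\begin{equation}\label{Eq:Coefficients}
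b_{2k}^2=\frac{4^{1-k}}{2\pi\cdot2k(2k-1)}\binom{2k-2}{k-1}\sim\frac{k^{-5/2}}{8\pi^{3/2}}.
\end{equation}

\begin{Notation}
Let $d\geq2$. Let $S_j$ be a sum of $j$ independent variables, each uniform on the $d$ numbers $-\frac{d-1}2,-\frac{d-3}2,\dots,\frac{d-1}2$. Each has variance $\sigma^2=(d^2-1)/12$. Put $Q=m^2/(8\sigma^2)$, and let $Z$ be a standard Gaussian variable. All limits below are uniform in $d$.
\end{Notation}

The summands are bounded by $\sqrt3\sigma$. So the Berry--Esseen theorem gives, for every interval $J\subset\R$,
\begin{equation}\label{Eq:BE}
\Prob[S_{2k}\in J]=\Prob[\sqrt{2k}\,\sigma Z\in J]+O(k^{-1/2}).
\end{equation}

\begin{Lemma}\label{L:Sum}
Fix $R>1$ and let $m/d\to\infty$. Assume that $p_k=\Prob[Z^2>Q/k]+o(1)$, uniformly for $Q/R\leq k\leq RQ$. Then
\[
\sum_{Q/R\leq k\leq RQ}b_{2k}^2\,p_k=\big(\gamma_R+o(1)\big)\frac{\sigma^3}{m^3},
\qquad\text{where}\quad\lim_{R\to\infty}\gamma_R=\frac{16}{3\pi^2}.
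\]
\end{Lemma}

\begin{proof}
We have $Q\to\infty$. By \eqref{Eq:Coefficients} and convergence of Riemann sums, the sum equals
\[
\frac{Q^{-3/2}}{8\pi^{3/2}}\Big(\int_{1/R}^Rt^{-5/2}\,\Prob[Z^2>1/t]\,dt+o(1)\Big).
\]
The integral over $(0,\infty)$ is $\frac23\E|Z|^3=\frac43\sqrt{2/\pi}$, and $Q^{-3/2}=16\sqrt2\,\sigma^3/m^3$.
\end{proof}

\subsection{The optimal constant}

We use the following theorem of Lev \cite[Theorem 1]{Le}, which extends work of Pollard \cite{Po}. For a prime $p$, among subsets $A_1,\dots,A_n\subset\Z/p\Z$ of prescribed sizes, the number of solutions of $a_1+\dots+a_n=0$ with $a_i\in A_i$ is maximized by suitable sets of consecutive residues.

\begin{Theorem}[\textbf{Fourier series are extremal}]\label{T:Sharp}
Let $m/d\to\infty$ and $m/N\to0$. Uniformly over all primitive actions and all subrepresentations $U$ of dimension $d\geq2$,
\[
\tau(U,m)\geq\big(1-o(1)\big)\,\frac{2}{3\pi^2}\Big(\frac{d^2-1}{3}\Big)^{3/2}\frac1{m^3}.
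\]
Asymptotic equality holds for $X=\Z/p\Z$ and the space $U$ with frequencies $-(d-1),-(d-3),\dots,d-1$.
\end{Theorem}

\begin{proof}
The main term in the statement equals $16\sigma^3/(3\pi^2m^3)$.

\emph{The lower bound.} If $\rk(G)\geq2$, then Theorem~\ref{T:Main}(a) gives $\tau(U,m)\geq c_2(d/m)^{3/2}$, which is stronger. So let $X=\Z/p\Z$, with $G$ containing the translations. The complexification of $U$ is then spanned by $d$ characters.

By \eqref{Eq:Walk}, $s_{2k}(m)$ is the largest probability that a sum of $2k$ independent uniform frequencies of $U$ lands in a given set of $m$ residues. Apply Lev's theorem to $2k$ sets of size $d$ and one set of size $m$. After translating, we get
\[
s_{2k}(m)\leq\Prob[S_{2k}\in J+p\Z]
\]
for some real interval $J$ of length $m$.

Fix $R>1$ and let $Q/R\leq k\leq RQ$. The variance of $S_{2k}$ is at most $Rm^2/4=o(p^2)$. So $|S_{2k}|\leq p/4$ with probability $1-o(1)$. The interval $[-p/4,p/4]$ meets at most one translate of $J$ by $p\Z$. Among intervals of given length, the centered one has the largest Gaussian measure. Hence \eqref{Eq:BE} gives
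\[
1-s_{2k}(m)\geq\Prob\big[\sqrt{2k}\,\sigma|Z|>m/2\big]-o(1)=\Prob[Z^2>Q/k]-o(1).
\]
Insert this in \eqref{Eq:Trace}, apply Lemma~\ref{L:Sum}, and let $R\to\infty$.

\emph{The example.} Put $n=\lfloor(m-d-1)/2\rfloor\sim m/2$. Let $W$ be the sum of $U$ and the real functions with frequencies $2i$ for $|i|\leq n$, so that $\dim W\leq m$. The terms $j=0$ and $j=1$ of \eqref{Eq:Trace} vanish. A sum of $2k$ random frequencies of $U$ is distributed as $2S_{2k}$ modulo $p$. Therefore
\[
\tau(U,m)\leq\sum_{k\geq1}b_{2k}^2\,\Prob\big[|S_{2k}|>n\big].
\]
By \eqref{Eq:BE} and Lemma~\ref{L:Sum}, the range $Q/R\leq k\leq RQ$ contributes $(\gamma_R+o(1))\sigma^3/m^3$. The fourth moment bounds the probability by $Ck^2/Q^2$, so the range $k<Q/R$ contributes at most $CR^{-1/2}Q^{-3/2}$. The range $k>RQ$ contributes at most $CR^{-3/2}Q^{-3/2}$. Let $R\to\infty$.
\end{proof}

\begin{Corollary}
Under the hypotheses of Theorem~\ref{T:Sharp},
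\[
\tau(U,m)\geq\Big(\frac1{12\pi^2}-o(1)\Big)\Big(\frac dm\Big)^3,
\]
and the constant is attained by the span of $\cos$ and $\sin$ on $\Z/p\Z$, as in \eqref{Eq:Guitar}.
\end{Corollary}

\begin{proof}
We have $(d^2-1)/3\geq d^2/4$ for $d\geq2$, with equality exactly when $d=2$.
\end{proof}

\begin{thebibliography}{GTW24}

\bibitem[Ai26]{Ai}
V.~Aiello.
\newblock Piecewise linear equivariant maps for compact groups.
\newblock 2026. arXiv:2608.21645.

\bibitem[Ba17]{Ba}
F.~Bach.
\newblock Breaking the curse of dimensionality with convex neural networks.
\newblock \emph{J. Mach. Learn. Res.} 18 (2017).

\bibitem[BFT17]{BFT}
I.~Benjamini, H.~Finucane and R.~Tessera.
\newblock On the scaling limit of finite vertex transitive graphs with large diameter.
\newblock \emph{Combinatorica} 37 (2017).

\bibitem[BGT12]{BGT}
E.~Breuillard, B.~Green and T.~Tao.
\newblock The structure of approximate groups.
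\newblock \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 116 (2012), 115--221.

\bibitem[CS09]{CS}
Y.~Cho and L.~K.~Saul.
\newblock Kernel methods for deep learning.
\newblock \emph{Adv. Neural Inf. Process. Syst.} 22 (2009).

\bibitem[DFS16]{DFS}
A.~Daniely, R.~Frostig and Y.~Singer.
\newblock Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity.
\newblock \emph{Adv. Neural Inf. Process. Syst.} 29 (2016).

\bibitem[GTW24]{GTW}
J.~Gibson, D.~Tubbenhauer and G.~Williamson.
\newblock Equivariant neural networks and piecewise linear representation theory.
\newblock 2024. arXiv:2408.00949.

\bibitem[GR06]{GR}
B.~Green and I.~Z.~Ruzsa.
\newblock Sets with small sumset and rectification.
\newblock \emph{Bull. London Math. Soc.} 38 (2006), 43--52.

\bibitem[Ha77]{Ha}
G.~Hal\'asz.
\newblock Estimates for the concentration function of combinatorial number theory and probability.
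\newblock \emph{Period. Math. Hungar.} 8 (1977), 197--211.

\bibitem[Ka21]{Ka}
T.~Karras, M.~Aittala, S.~Laine, E.~H\"ark\"onen, J.~Hellsten, J.~Lehtinen and T.~Aila.
\newblock Alias-free generative adversarial networks.
\newblock \emph{Adv. Neural Inf. Process. Syst.} 34 (2021).

\bibitem[Le01]{Le}
V.~F.~Lev.
\newblock Linear equations over $\F_p$ and moments of exponential sums.
\newblock \emph{Duke Math. J.} 107 (2001), 239--263.

\bibitem[MR10]{MR}
M.~Matolcsi and I.~Z.~Ruzsa.
\newblock Sumsets and the convex hull.
\newblock In \emph{Additive number theory}, Springer, 2010.

\bibitem[Po75]{Po}
J.~M.~Pollard.
\newblock Addition properties of residue classes.
\newblock \emph{J. London Math. Soc. (2)} 11 (1975), 147--152.

\bibitem[Sh26]{Sh}
M.~Shayestehfar.
\newblock Graded representation theory of equivariant neural networks.
\newblock 2026. arXiv:2609.25776.

\bibitem[SX24]{SX}
J.~W.~Siegel and J.~Xu.
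\newblock Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks.
\newblock \emph{Found. Comput. Math.} 24 (2024).

\bibitem[TT21]{TT}
R.~Tessera and M.~C.~H.~Tointon.
\newblock A finitary structure theorem for vertex-transitive graphs of polynomial growth.
\newblock \emph{Combinatorica} 41 (2021).

\end{thebibliography}

\end{document}
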